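# Exact Test Sets for Simultaneous Lyapunov Functions over Polytopes of Feedback Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd and Yang showed that, for a well posed linear system with feedthrough and $m$ independent sector gains, a quadratic Lyapunov function need only be checked at the $2^m$ extreme gains. We replace their box by an arbitrary polytope of real gain matrices, and determine all closed subsets on which such a check is valid for every well posed system. A finite subset will do if and only if no edge of rank two or more is exposed by a linear functional of rank one. The same condition is necessary and sufficient for wellposedness to be decided by determinant signs at the vertices. It holds for the doubly stochastic matrices, and it holds for the convex hull of a finite group exactly when the group is generated by reflections. Recognizing it from a list of matrices is coNP-complete.

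## 1 Notation and preliminaries

All matrices are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathrm{Co}$ for convex hull. Throughout, $\mathcal K\subset\mathbb R^{p\times q}$ is a polytope. For a face $F$, $\operatorname{dir}F$ is the span of the differences of its points. The *rank of an edge* is the rank of the difference of its endpoints. For a set $T$ of matrices, $Tc=\{Kc\mid K\in T\}$.

We study the feedback system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad u=K(t)y,\quad K(t)\in\mathcal K. \tag{1}$$
This covers every memoryless nonlinearity $u=f(y,t)$ with $f(y,t)\in\mathcal Ky$. Independent sector conditions correspond to a box of diagonal matrices. The system is *first order* if $x$ is scalar.

The system, or the matrix $D$, is *well posed* if $\det(I-DK)\ne0$ on $\mathcal K$. We then put
$$N(K)=K(I-DK)^{-1}=(I-KD)^{-1}K,\qquad A(K)=A+BN(K)C. \tag{2}$$
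The vector $N(K)w$ is the unique solution of $u=K(w+Du)$. So for $K,K'\in\mathcal K$,
$$c=(I-DK)^{-1}w,\quad K'c=Kc\quad\Longrightarrow\quad N(K')w=N(K)w=Kc. \tag{3}$$

Our counterexamples use a loop shift. Given $K_0\in\mathcal K$, $L\in\mathbb R^{q\times p}$ and small $|\epsilon|$, let $R=I-\epsilon LK_0$ and $D=-\epsilon R^{-1}L$. This $D$ is well posed, and with $E=K-K_0$,
$$I+\epsilon LE=R(I-DK),\qquad E(I+\epsilon LE)^{-1}=\big[(I-K_0D)N(K)-K_0\big]R^{-1}. \tag{4}$$

For $b\in\mathbb R^p$ and $c\in\mathbb R^q$ let
$$h(b,c)=\max_{K\in\mathcal K}b^TKc,$$
and let $F(b,c)$ be the face on which the maximum is attained. Faces of this form are called *visible*. Since only rank one functionals are used, a face need not be visible.

An *arrangement* is a finite set of hyperplanes through the origin, and its *chambers* are the components of the complement of their union. The standard facts we use about semialgebraic sets and their dimension can be found in [BCR98].

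## 2 Test sets

Boyd and Yang [BY89, Theorems 5.1 and 5.2] proved two facts about a box of diagonal gains. The system is well posed if $\det(I-DK)$ has the same nonzero sign at all vertices. When it is well posed, a simultaneous quadratic Lyapunov function for the vertex systems serves for the whole box. They caution in a footnote that a determinant on a general polytope need not be extreme at a vertex. We ask which gains have to be tested when $\mathcal K$ is a general polytope.

**Definition 1** *A nonempty closed set $T\subseteq\mathcal K$ is a* test set *if, for every well posed system (1) and every $P=P^T>0$, the inequality $A(K)^TP+PA(K)\le0$ holds on $\mathcal K$ whenever it holds on $T$.*

The difficulty comes from $D$. If $D=0$, then $A(K)$ is affine and the vertices of any polytope suffice; see Horisberger and Belanger [HB76].

The argument of [BY89] varies one gain at a time, as in the mapping theorem of Zadeh and Desoer [ZD63]. Garofalo, Celentano and Glielmo [GCG93] treat ratios of multiaffine functions on a box. Determinant sign tests are known for interval matrices (Rohn [Roh89]) and for matrices with independent rows or columns (Sznajder and Gowda [SG95]). Both are polytopes whose edges all have rank one. Rohn also showed that most vertices of an interval matrix can be omitted, and [ATRC08, CD08] give similar reductions for matrix inequalities affine in an interval matrix.

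For other polytopes one usually imposes vertex conditions on a multiplier, which is conservative in general (Iwasaki and Hara [IH98], Scherer [Sch05]). Cobb and DeMarco [CD89] found the dimension of the faces needed to test eigenvalue stability, in the worst case over matrix polytopes. We know of no earlier necessary and sufficient condition for a given polytope to admit either test of [BY89].

In §3 we describe all test sets of every polytope. In §4 we determine when there is a finite one, and show that the two tests of [BY89] are valid for exactly the same polytopes. In §5 we show that the convexity facts underlying the proofs in [BY89] hold only when all edges have rank one, and we give families for which the tests remain valid without them. Recognition is treated in §6, and §7 contains an example.

## 3 Test sets of an arbitrary polytope

**Definition 2** *A pair $(b,c)$ of nonzero vectors is* critical *if*
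$$Ec=0\iff E^Tb=0\qquad\text{for all }E\in\operatorname{dir}F(b,c).$$

**Theorem 3.1** *For a nonempty closed $T\subseteq\mathcal K$ the following are equivalent.*

*(a) $T$ is a test set.*

*(b) Every well posed first order system with $A(K)<0$ on $T$ has $A(K)\le0$ on $\mathcal K$.*

*(c) $F(b,c)\,c\subseteq Tc$ for every critical pair $(b,c)$.*

*(d) For every well posed $D$, every $w\in\mathbb R^q$ and every $K\in\mathcal K$,*
$$N(K)w\in\mathrm{Co}\{N(K')w\mid K'\in T\}. \tag{5}$$

**Proof**

Taking $w=Cx$ shows that (d) implies (a), and (a) clearly implies (b).

*(b) implies (c).* Suppose $(b,c)$ is critical, $F=F(b,c)$, and $K_0\in F$ has $K_0c\notin Tc$. By criticality there is a matrix $L$ with $LEc=E^Tb$ for all $E\in\operatorname{dir}F$. For $K\in\mathcal K$, $E=K-K_0$ and small $\epsilon>0$, put
$$f(K)=b^TE(I+\epsilon LE)^{-1}c=b^TEc-\epsilon\,b^TE(I+\epsilon LE)^{-1}LEc.$$

Write $K=\sum\theta_jK_j$ as a convex combination of vertices. Split $E=\sum\theta_j(K_j-K_0)$ as $E_1+E_2$, where $E_1\in\operatorname{dir}F$ collects the terms with $K_j\in F$. Let $\ell=-b^TEc=-b^TE_2c\ge0$. Each vertex outside $F$ has $b^T(K_j-K_0)c<0$, so $\|E_2\|\le\kappa\ell$ for a constant $\kappa$. Hence, uniformly in $K$ and in small $\epsilon$,
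$$b^TE(I+\epsilon LE)^{-1}LEc=(E_1^Tb)^T(I+\epsilon LE)^{-1}(E_1^Tb)+O(\ell).$$
For $\epsilon$ small enough this gives
$$f(K)\le-\tfrac12\ell-\tfrac\epsilon2|E_1^Tb|^2\qquad\text{on }\mathcal K.$$

If $f(K)=0$, then $E=E_1$ and $E^Tb=0$. Criticality gives $Kc=K_0c$, so $K\notin T$. Thus $f<0$ on the compact set $T$, while $f(K_0)=0$.

Choose $a>0$ with $a+f<0$ on $T$. By (4), $a+f(K)$ is the closed loop matrix of the well posed first order system with
$$A=a-b^TK_0R^{-1}c,\qquad B=b^T(I-K_0D),\qquad C=R^{-1}c.$$
This contradicts (b).

*(c) implies (d).* Fix a well posed $D$, and let
$$\Phi(v,w)=\max_{K\in\mathcal K}v^TN(K)w.$$
Define $\Phi_T$ in the same way with $T$ in place of $\mathcal K$. By separation, (5) follows from $\Phi=\Phi_T$. Both functions are locally Lipschitz, so it suffices to prove equality almost everywhere.

Let $K$ attain $\Phi(v,w)$, and set $b=(I-KD)^{-T}v$ and $c=(I-DK)^{-1}w$. The derivative of $v^TN(\cdot)w$ at $K$ in the direction $E$ is $b^TEc$. Therefore $K\in F(b,c)$. Also
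$$v=b-D^TK^Tb,\qquad w=c-DKc. \tag{6}$$
Consider the polytope
$$G(b,c)=\{(K'c,\,K'^Tb)\mid K'\in F(b,c)\}\subset\mathbb R^{p+q}.$$
We claim that for almost all $(v,w)$, the point $(Kc,K^Tb)$ is in the relative interior of $G(b,c)$.

To see this, partition $\mathbb R^{p+q}$ into finitely many smooth semialgebraic manifolds $S$, on each of which $F(b,c)$ is a fixed face $F$. For $E\in\operatorname{dir}F$ the function $b^TEc$ vanishes on $S$, so its gradient $(Ec,E^Tb)$ is normal to $S$. Thus
$$\dim G(b,c)\le p+q-\dim S\qquad\text{on }S.$$
It follows that the set of $(b,c,g_1,g_2)$ with $(g_1,g_2)$ in the relative boundary of $G(b,c)$ is semialgebraic of dimension less than $p+q$. Its image under
$$(b,c,g_1,g_2)\mapsto(b-D^Tg_2,\;c-Dg_1)$$
has measure zero. By (6), this proves the claim.

Now take $(v,w)$ outside that image, with $v,w\neq0$ and with $\Phi$ differentiable at $(v,w)$. By Rademacher's theorem we have excluded only a null set. Every maximizer $K'$ satisfies
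$$\big(N(K')w,\;N(K')^Tv\big)=\nabla\Phi(v,w)=(Kc,\;K^Tb). \tag{7}$$

We show that $(b,c)$ is critical. Let $E\in\operatorname{dir}F(b,c)$ have $Ec=0$. By the claim there are $\tau>0$ and $K'\in F(b,c)$ with
$$K'c=Kc,\qquad K'^Tb=K^Tb+\tau E^Tb.$$
By (3), $K'$ is a maximizer. So by (7), $\eta=K^Tb$ equals $N(K')^Tv$. This means $\eta=K'^T(v+D^T\eta)$, and the right side is $K'^Tb$ by (6). Hence $E^Tb=0$. The reverse implication is the same argument applied to the transposes.

Condition (c) now gives $K''\in T$ with $K''c=Kc$. By (3), $K''$ is a maximizer, so $\Phi_T(v,w)=\Phi(v,w)$. ■

**Remark**

Definition 1 could be stated with strict inequalities, or could ask only that some Lyapunov function exist on $\mathcal K$ when one exists on $T$. Each variant follows from (d) and implies (b), so the test sets are the same. When $T$ is not a test set, the proof gives a minimal system, with arbitrarily small $D$, that passes the test and is unstable for a constant gain.

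Let $d(\mathcal K)$ be the largest dimension of $F(b,c)\,c$ over all critical pairs. Such pairs exist, since a generic pair exposes a vertex.

**Corollary 3.2** *The faces of dimension at most $d(\mathcal K)$ form a test set, and every test set has Hausdorff dimension at least $d(\mathcal K)$. Moreover $d(\mathcal K)\le\min(p,q)-1$.*

**Proof**

Let $(b,c)$ be critical, $F=F(b,c)$ and $u\in Fc$. A vertex of the polytope $\{K\in F\mid Kc=u\}$ lies in the relative interior of a face of $F$ on which $K\mapsto Kc$ is injective. That face has dimension at most $\dim Fc$, which proves the first statement.

The second holds because $Tc\supseteq Fc$ and linear maps do not increase dimension. For the third, criticality makes the spaces $(\operatorname{dir}F)c\subseteq b^\perp$ and $(\operatorname{dir}F)^Tb\subseteq c^\perp$ isomorphic. ■

**Remark**

Suppose $\mathcal K$ consists of diagonal matrices, and $F$ is exposed by $\sum b_ik_i$ with all $b_i\ne0$. Taking $c=(1,\dots,1)^T$ shows that every test set contains all of $F$. So if a single budget constraint $\sum k_i\le\gamma$ cuts through the interior of a box of $m$ sectors, a whole facet of dimension $m-1$ has to be tested.

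## 4 Finite test sets and wellposedness

**Theorem 4.1** *For a polytope $\mathcal K$ the following are equivalent.*

*(a) There is a finite test set.*

*(b) The vertices form a test set.*

*(c) Every $D$ for which $\det(I-DK)$ has the same nonzero sign at all vertices is well posed.*

*(d) No edge of rank two or more is visible.*

*(e) There are arrangements in $\mathbb R^p$ and $\mathbb R^q$ such that $h$ is bilinear on each product of chambers.*

*(f) For some $M$ and all $b,b',c,c'$,*
$$|h(b,c)-h(b',c)-h(b,c')+h(b',c')|\le M\,|b-b'|\,|c-c'|. \tag{8}$$

*In this case the visible vertices form the least test set, they alone suffice in (c), and (8) holds with $M=\max_{\mathcal K}\|K\|$.*

We say that such a polytope has the *vertex property*.

**Proof**

Clearly (b) implies (a).

*(a) implies (d).* Suppose $F(b,c)$ is an edge with endpoints $K_0\pm E$ and $\operatorname{rank}E\ge2$. Every nearby pair with $b^TEc=0$ exposes the same edge.

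We may therefore assume $Ec\ne0$ and $E^Tb\ne0$. Indeed, if $Ec=0$, the rank condition gives $c_1$ with $Ec_1\ne0$ and $b^TEc_1=0$, and we add a small multiple of $c_1$ to $c$. We then treat $b$ in the same way.

The pair is now critical, and $F(b,c)c$ is a nondegenerate segment. By Theorem 3.1 no test set is finite.

*(d) implies (e).* Whenever two vertices differ by a rank one matrix $st^T$, put $s^\perp$ in the first arrangement and $t^\perp$ in the second. Let $\Omega$ be a product of chambers, and let $Z$ be the set of points of $\Omega$ at which $F(b,c)$ is not a vertex.

At a point of $Z$, any two vertices of $F(b,c)$ differ by a matrix of rank at least two. By (d) this face is not an edge. So two nonproportional forms $b^TEc$, each with $\operatorname{rank}E\ge2$, vanish there. These are quadratic forms of rank at least four in $(b,c)$, and hence are irreducible. Thus the relatively closed semialgebraic set $Z$ has codimension at least two, and $\Omega\setminus Z$ is connected and dense in $\Omega$.

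The vertex $F(b,c)$ is locally constant on $\Omega\setminus Z$, so it is constant there. By continuity $h$ is bilinear on $\Omega$.

*(e) implies (c).* The matrix of $h$ on a product of chambers is a visible vertex, since $F$ is a locally constant vertex at generic points. We assume only that $\det(I-DK)$ has the same nonzero sign at the visible vertices.

Fix a chamber $Y\subseteq\mathbb R^q$. Let $X_j$ be the chambers in $\mathbb R^p$, and $K_j$ the matrix of $h$ on $X_j\times Y$. If $b\in\overline X_i\cap\overline X_j$, then $b^TK_ic=h(b,c)=b^TK_jc$ for all $c$ in the open set $Y$. Hence $K_i^Tb=K_j^Tb$, and
$$\Lambda_Y(b)=K_j^Tb\qquad(b\in\overline X_j) \tag{9}$$
defines a continuous piecewise linear map. It satisfies $h(b,c)=c^T\Lambda_Y(b)$ for $c\in\overline Y$.

Suppose $D$ is not well posed, so that $u=KDu$ for some $K\in\mathcal K$ and $u\ne0$. Let $c=Du$, choose $Y$ with $c\in\overline Y$, and put
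$$\Psi(b)=b-D^T\Lambda_Y(b).$$
The linear pieces of $\Psi$ are $(I-K_jD)^T$, and their determinants have the same nonzero sign.

Such a map is onto, by a classical argument (see [Sch12]). It is positively homogeneous and nonzero away from the origin, hence proper. A generic point of $\Psi(X_1)$ is a regular value whose preimages all count with the same sign. So the degree of $\Psi$ is nonzero.

On the other hand,
$$u^T\Psi(b)=b^TKc-h(b,c)\le0\qquad\text{for all }b,$$
so $u$ is not in the range of $\Psi$. This is a contradiction.

*(c) implies (b).* Let $T$ be any set of vertices for which the sign test is valid, and suppose it is not a test set. Theorem 3.1 gives a well posed first order system with $A(K)<0$ on $T$ and $A(K_0)>0$ for some $K_0\in\mathcal K$. After a small change we may assume $A\ne0$. For $D'=D-CB/A$,
$$\det(I-D'K)=\det(I-DK)\,A(K)/A.$$
The factor $\det(I-DK)$ has constant sign on $\mathcal K$. So the left side has one sign on $T$ and the opposite sign at $K_0$. It must vanish somewhere on $\mathcal K$, a contradiction.

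*(e) implies (f).* The maps (9) are Lipschitz with constant $M=\max_{\mathcal K}\|K\|$. The continuous function $c\mapsto h(b,c)-h(b',c)$ is linear on each chamber $Y$, with gradient $\Lambda_Y(b)-\Lambda_Y(b')$. This gives (8).

*(f) implies (d).* If (d) fails, take $(b,c)$ as in the first step. Near this pair, $h(b',c')=b'^TK_0c'+|b'^TEc'|$. Choose $b_1,c_1$ with $b_1^TEc=1$ and $b^TEc_1=-1$. Let $b'=b+\tau b_1$ and $c'=c+\tau c_1$ with $\tau>0$ small. The left side of (8) is $2\tau+O(\tau^2)$ and the right side is $O(\tau^2)$, so (f) fails.

Finally, the steps from (e) to (c) to (b) show that the visible vertices form a test set. A visible vertex is exposed by a pair of nonzero vectors, and that pair is critical. So by Theorem 3.1 it belongs to every test set. ■

Using gains outside $\mathcal K$ does not restore a finite exact test.

**Corollary 4.2** *Suppose $\mathcal K$ lacks the vertex property, and let $T\subset\mathbb R^{p\times q}$ be finite and nonempty. Then some first order system, well posed on $\mathrm{Co}(\mathcal K\cup T)$, has $A(K)<0$ throughout one of $\mathcal K$ and $T$, and $A(K)>0$ somewhere on the other.*

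**Proof**

If $b^TKc>h(b,c)$ for some $K\in T$ and some $b,c$, take $B=b^T$, $C=c$, $D=0$, and $-A$ strictly between these two numbers.

Otherwise $\mathcal K'=\mathrm{Co}(\mathcal K\cup T)$ has the same function $h$ as $\mathcal K$, so it also lacks the vertex property. Theorem 3.1 gives a system with $A(K)<0$ on $T$ and $A(K_0)>0$ for some $K_0\in\mathcal K'$. Since $\mathcal K'c=\mathcal Kc$ for every $c$, (3) gives $K\in\mathcal K$ with $A(K)=A(K_0)$. ■

**Corollary 4.3** *If $\mathcal K$ has the vertex property, any two visible vertices are joined by a chain of visible vertices whose successive differences have rank one.*

**Proof**

The visible vertices are the matrices of $h$ on the products of chambers. One can pass between any two products by crossing one wall at a time. Across a wall, the difference of the two bilinear forms vanishes on an open part of a hyperplane $s^Tb=0$ or $t^Tc=0$. It is therefore divisible by that linear form, and its matrix has rank at most one. ■

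## 5 Comparison and further classes of gains

### 5.1 Polytopes with rank one edges

Boyd and Yang obtain the sign test by showing that the determinant is extreme at vertices. They also note that the Lyapunov test follows from a convex hull inclusion of matrices, their (47). These two facts have a narrower range of validity than the tests themselves.

**Theorem 5.1** *For a polytope $\mathcal K$ the following are equivalent.*

*(a) Every edge has rank one.*

*(b) For every $D$, both the maximum and the minimum of $\det(I-DK)$ are attained at vertices.*

*(c) For every well posed $D$, $N(\mathcal K)\subseteq\mathrm{Co}\{N(K)\mid K\text{ a vertex}\}$.*

**Proof**

That (a) implies (b) and (c) is essentially the argument of [BY89]. Along a segment $K+\tau st^T$ the determinant is affine. If $D$ is well posed, $N$ changes by $\tau/(1-\gamma\tau)$ times a fixed matrix, for a constant $\gamma$, and this factor is monotone on the segment. A relative interior point of a face of positive dimension lies on a chord parallel to an edge of that face. The ends of the chord lie in smaller faces, and we use induction on dimension.

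Conversely, suppose an edge has endpoints $K_0\pm E_0$ with $\operatorname{rank}E_0\ge2$. The matrices $L$ for which $\operatorname{Tr}LK$ is maximized exactly on this edge form a nonempty open subset of the hyperplane $\operatorname{Tr}LE_0=0$. The quadratic $\sigma=\operatorname{Tr}\big((LE_0)^2\big)$ is not identically zero on that hyperplane, since $LE_0$ can be given the nonzero eigenvalues $1$ and $-1$.

Fix such an exposing $L$ with $\sigma\ne0$. Take $D$ as in (4), with $\epsilon$ small and of the sign of $\sigma$, and write $E=K-K_0$. At the vertices off the edge, $\operatorname{Tr}LE<0$.

The function $\det(I+\epsilon LE)-1$ vanishes at $K_0$. It equals $-\epsilon^2\sigma/2+O(\epsilon^3)$ at the two endpoints, and $\epsilon\operatorname{Tr}LE+O(\epsilon^2)$ at the other vertices. These values all have the sign of $-\sigma$, so (b) fails by (4).

The function $\operatorname{Tr}\big(LE(I+\epsilon LE)^{-1}\big)$ is affine in $N(K)$ by (4), and vanishes at $K_0$. It equals $-\epsilon\sigma+O(\epsilon^2)<0$ at the endpoints and is negative at the other vertices. So (c) fails. ■

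**Remark**

Theorem 4.1 adds something for these polytopes too, because invisible vertices can be dropped. Let $K=\sum_{i=1}^mk_is_it_i^T$ with $k_i\in[\alpha_i,\beta_i]$. A visible vertex is determined by the chambers of $b$ and $c$ in the arrangements $\{s_i^\perp\}$ and $\{t_i^\perp\}$. For fixed $p$ and $q$, both tests therefore need only $O(m^{p+q-2})$ of the $2^m$ extreme gains. For a $p\times q$ interval matrix they need at most $2^{p+q-1}$, whatever $D$ is.

### 5.2 Other polytopes

**Theorem 5.2**

*(a) The vertex property is preserved by transposition, by multiplication on either side by a fixed matrix, and by Minkowski and direct sums. A polytope which is a Hausdorff limit of polytopes with the property also has it.*

*(b) A polytope of diagonal matrices has the property if and only if it is a box.*

*(c) The polytope of nonnegative matrices with given row and column sums, if nonempty, has the property. In particular the doubly stochastic matrices have it.*

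*(d) The convex hull of a finite group $\Gamma\subset GL(p,\mathbb R)$ has the property if and only if $\Gamma$ is generated by reflections.*

**Proof**

(a) These operations preserve (8). For limits, use $M=\max_{\mathcal K}\|K\|$.

(b) Every linear functional on diagonal matrices has the form $b^TKc$, so every edge is visible. The property thus says that all edges are parallel to coordinate axes, which is true of a box.

Conversely, if this holds, whether a vertex maximizes $\sum b_ik_i$ with all $b_i\neq0$ depends only on the signs of the $b_i$. Such a vertex maximizes every term separately. Hence $\mathcal K$ contains all corners of its bounding box.

(c) Use the arrangements $b_i=b_j$ and $c_i=c_j$. After reordering, suppose $b$ and $c$ are decreasing. Let $S_{ij}$ be the sum of the entries in the leading $i\times j$ block of $K$. Summation by parts gives
$$b^TKc=\sum_{i<p,\ j<q}(b_i-b_{i+1})(c_j-c_{j+1})S_{ij}+\text{terms independent of }K.$$
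Each $S_{ij}$ is at most the smaller of the total of the first $i$ rows and the total of the first $j$ columns. The northwest corner rule attains all these bounds at once (Hoffman [Hof63]). So one matrix is optimal on the whole product of chambers.

(d) By (a) we may conjugate $\Gamma$ into the orthogonal group. Suppose it is generated by reflections, and take its mirrors for both arrangements. Let $b$ and $c$ lie in chambers, and let $g\in\Gamma$ maximize $b^Tgc$. No mirror separates $b$ from $gc$, since reflecting in it would increase the value. So $g$ carries the chamber of $c$ to that of $b$. This determines $g$, because $\Gamma$ acts simply transitively on its chambers [Hum90, Chapter 1]. Thus Theorem 4.1(e) holds.

Conversely, each $g\in\Gamma$ is visible: take $c$ with trivial stabilizer and $b=gc$. Corollary 4.3 joins $I$ to $g$ by rank one steps. If orthogonal matrices $g_1,g_2$ differ by rank one, then $g_1^{-1}g_2$ is a reflection. So $g$ is a product of reflections in $\Gamma$. ■

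By (a), a polytope without the property cannot be approximated arbitrarily well by polytopes with it, however many vertices they have.

### 5.3 Hybrid and nonquadratic conditions

By (5), any inequality that is convex in $u$, with the remaining independent variables fixed, passes from a test set to all of $\mathcal K$. This includes the decrease of a convex Lyapunov function, as used by Brayton and Tong [BT79], and the discrete time quadratic condition. It also includes the hybrid inequality (52) of [BY89], where the state and the outputs of the dynamic blocks are held fixed. The memoryless channels there may therefore range over any polytope with the vertex property, provided their loop is well posed.

## 6 Recognizing the vertex property

**Theorem 6.1** *It is coNP-complete to decide whether the convex hull of a finite list of rational matrices has the vertex property.*

**Proof**

Form the two arrangements from all rank one differences of listed matrices. By the proof of Theorem 4.1, the property fails exactly when no listed matrix is optimal throughout some product of chambers $X\times Y$.

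A certificate of failure names $X$ and $Y$ and gives, for each listed $K_j$, a pair in $\overline X\times\overline Y$ at which another listed matrix does better. By bilinearity the two vectors can be chosen among the vertices of $\overline X\cap[-1,1]^p$ and $\overline Y\cap[-1,1]^q$. They then have polynomial size, so the problem is in coNP.

For a rational square matrix $W$, let $\nu(W)$ be the maximum of $b^TWc$ over $|b|_\infty,|c|_\infty\le1$. Deciding whether $\nu(W)>\gamma$, for rational $\gamma>0$, is NP-hard [Roh00]. Indeed, for a graph Laplacian $\nu(W)$ is four times the maximum cut. Replacing $W$ by $W\oplus I_3$ and $\gamma$ by $\gamma+3$, we may assume $\operatorname{rank}W\ge3$.

List $W/\gamma$ and all matrices $\pm e_ie_j^T$. Then
$$h(b,c)=\max\{|b|_\infty|c|_\infty,\ b^TWc/\gamma\}.$$
If $\nu(W)\le\gamma$, then $h=|b|_\infty|c|_\infty$, which satisfies (8).

If $\nu(W)>\gamma$, then $W/\gamma$ is visible, and replacing $b$ by $-b$ shows that it is not the only visible vertex. It differs from every other listed matrix by rank at least two. So the property fails by Corollary 4.3. ■

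## 7 An example

Let $c=(1,-1,0)^T$, and consider three signals that are mixed in an unknown way before being fed back:
$$\dot x=-ax-c^Tu,\qquad y=cx-\tfrac12u,\qquad u=K(t)y.$$
Let $S$ be the cyclic shift and $K_0=(S+S^2)/2$. Direct calculation gives the following values.

| $K$ | $\det(I-DK)$ | $A(K)$ |
|---|---|---|
| $I$ | $27/8$ | $-a-4/3$ |
| $S,\ S^2$ | $9/8$ | $-a$ |
| transposition $(12)$ | $9/8$ | $-a+4$ |
| transpositions $(13),(23)$ | $9/8$ | $-a$ |
| $K_0$ | $27/32$ | $-a+4/3$ |

First let $\mathcal K$ be the doubly stochastic matrices. The determinant at $K_0$ is smaller than at every vertex, so the proof of the sign test in [BY89] does not apply. By Theorem 5.2 the six permutations nevertheless decide both questions. The system is well posed, and $x^2$ is nonincreasing for all admissible gains exactly when $a\ge4$.

Now let $\mathcal K$ be the smaller set $\mathrm{Co}\{I,S,S^2\}$, whose group contains no reflections. For $a=1$ its three vertices are asymptotically stable and share the Lyapunov function $x^2$, yet $A(K_0)=1/3$. The rank two edge from $S$ to $S^2$ belongs to both polytopes, but it is visible only in the smaller one.

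The edges of this triangle do form a test set. Its direction matrices have range orthogonal to $\mathbf 1=(1,1,1)^T$. So $\dim F(b,c)c=2$ would force $b$ to be parallel to $\mathbf 1$, and then $E^Tb=0$ for all directions $E$ and the pair is not critical. Hence $d(\mathcal K)=1$.

The edges do not decide wellposedness. For $D=4(I-\mathbf 1\mathbf 1^T/3)$ we have $\det(I-DK)=|1-4k|^2$, where the eigenvalue $k$ ranges over the triangle spanned by the cube roots of unity. This vanishes only at an interior point. So the agreement between the two tests in Theorem 4.1 does not extend to arbitrary test sets.

## 8 Conclusion

For any polytope of gains, the subsets on which a simultaneous Lyapunov function can be checked, for all well posed systems at once, are determined by the critical pairs. Either the visible vertices suffice, and then they decide wellposedness as well, or no finite set of gains gives an exact test. The first alternative holds precisely when every visible edge has rank one.

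We have not described the sets on which determinant signs decide wellposedness when the vertex property fails. The example in §7 shows that they can differ from the test sets found here.
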